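# Nyström Method vs Random Fourier Features on Every Data Set: Sharp Comparison Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments have long favored the Nyström method over random Fourier features when the number of features is the same. The usual explanation is a large gap in the spectrum of the kernel matrix. We ask whether there is any data set on which the order is reversed. For the Gaussian kernel and the Frobenius norm there is none. On every data set, the mean squared error of $m$ uniformly sampled landmarks is at most $(1-1/m)^{m-1}\le 1/2$ times that of $m$ Fourier features, and this constant is optimal. In the spectral norm the order can be reversed, and the largest possible ratio of root mean squared errors is $\sqrt{\ln m}+O(1)$. For learning with Lipschitz losses, the worst-case excess regularized risk of the Nyström method is at most a constant times that of Fourier features, for every input distribution. When a single draw of features must serve all tasks, the Nyström method is better by a factor $\Omega(\sqrt{1+ms})$, where $s$ is the average kernel value. None of the results assumes anything about the spectrum or the dimension.

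## 1 Introduction

A kernel machine becomes a linear model once the kernel is replaced by an inner product of $m$ explicit features. Random Fourier features [14] build these features from random frequencies. The Nyström method [22, 7] builds them from random data points, called landmarks.

Yang, Li, Mahdavi, Jin and Zhou [23] compared the two constructions. They proved that, under a large eigengap, the Nyström approximation adds only $\widetilde O(1/m)$ to the regularized risk, whereas the bound available for Fourier features was $O(1/\sqrt m)$. The Nyström method also won on all six of their data sets, and later experiments broadly agree [13, 24]. But a comparison of two upper bounds cannot tell us whether those data sets were special. This leaves a basic question: *is there any data set on which random Fourier features beat the Nyström method, and if so, by how much?*

For Fourier features, Sutherland and Schneider [19] computed the covariance of the approximation and its mean squared error. Learning guarantees are given in [3, 16, 11]. Lower bounds such as those of [1, 21] are proved on specially constructed data.

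For the Nyström method with uniform sampling, the bounds of [7] have been improved under eigengap or coherence assumptions [10, 12, 9]. Arguments based on the effective dimension give a normalized spectral error $O(\ln m/m)$ without a gap [2, 15], and related arguments cover Lipschitz losses [6]. Sharp constants are known for randomized sketches [8], which need access to the whole matrix. To our knowledge, no earlier result bounds the error of one of our two methods by the error of the other on arbitrary data. The difficulty is that the Fourier error can be arbitrarily small, so a Nyström bound has to follow it on each data set.

**Contributions** We first observe that the covariance of the Fourier error is an explicit function of the Nyström residual after *one* landmark. We then show that the remaining landmarks reduce this residual faster than averaging reduces a variance. This gives the optimal comparison constant in the Frobenius norm. The same identity leads to the optimal ratio in the spectral norm, up to an additive constant, and to lower bounds on the excess risk of Fourier features for every input distribution. In particular, we prove the separation between $1/m$ and $1/\sqrt m$ suggested in [23], for guarantees that are uniform over tasks. It holds whenever the average kernel value is bounded below, with or without an eigengap.

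## 2 A Common Framework for the Two Approximation Errors

Let $\mu$ be a probability measure on $\mathbb R^d$ that is not a point mass. A data set of size $N$ corresponds to its empirical measure. Integrals are taken with respect to $\mu$ unless stated otherwise, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. We use the kernel
$$\kappa(x,x')=\exp(-|x-x'|^2/2).$$
Since $\mu$ is arbitrary, this covers every bandwidth. Let $\mathcal H$ be the reproducing kernel Hilbert space and $\phi(x)=\kappa(x,\cdot)$.

We identify a kernel with its integral operator on $L^2(\mu)$, and write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Hilbert–Schmidt and operator norms. For a data set, these are the Frobenius and spectral norms of the matrix, divided by $N$. Let $K$ be the operator of $\kappa$, let $\lambda_1$ be its largest eigenvalue, and let $s=\iint\kappa$. Then
$$\operatorname{tr}K=1,\qquad \lambda_1^2\le\iint\kappa^2\le s<1. \tag{1}$$
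Both methods receive $m$ real features, where $m=2q\ge 2$.

**Random Fourier Features** Draw $u_1,\dots,u_q$ independently from $\mathcal N(0,I)$ and set $z_f(x)=q^{-1/2}(\sin u_j^\top x,\cos u_j^\top x)_{j\le q}$. The approximate kernel and its error are
$$\widetilde K=\frac1q\sum_{j=1}^q Z_j,\qquad Z_j(x,x')=\cos u_j^\top(x-x'),\qquad \Delta=K-\widetilde K .$$
Each $Z_j$ is positive semidefinite and has mean $K$.

**The Nyström Method** Draw landmarks $\hat x_1,\dots,\hat x_m$ independently from $\mu$. The feature vector $z_n(x)$ is the projection of $\phi(x)$ onto the span of the $\phi(\hat x_i)$. Let $P_k$ be the projection onto the orthogonal complement of $\phi(\hat x_1),\dots,\phi(\hat x_k)$. The error after $k$ landmarks is the positive semidefinite kernel $R_k(x,x')=\langle P_k\phi(x),P_k\phi(x')\rangle_{\mathcal H}$. It obeys the Cholesky recursion
$$R_0=\kappa,\qquad R_{k+1}(x,x')=R_k(x,x')-\frac{R_k(x,z)R_k(z,x')}{R_k(z,z)},\quad z=\hat x_{k+1}, \tag{2}$$
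with the convention $0/0=0$. Adding landmarks decreases the residual in the semidefinite order. By coupling, our upper bounds therefore also hold for sampling without replacement from a data set.

The following form of the covariance formula in [19] links the two methods.

**Proposition 1** *For all $x,x',z$,*
$$m\,\mathrm E[\Delta(x,z)\Delta(x',z)]=\frac{\big(\kappa(x,x')-\kappa(x,z)\kappa(z,x')\big)^2}{\kappa(x,x')}. \tag{3}$$
*Consequently,*
$$m\,\mathrm E\|\Delta\|_F^2=\iint(1-\kappa^2)^2=\mathrm E\int R_1(x,x)^2 . \tag{4}$$

*Proof.* Put $a=\kappa(x,x')$, $b=\kappa(x,z)$ and $c=\kappa(x',z)$. The parallelogram law gives $\exp(-|x+x'-2z|^2/2)=b^2c^2/a$. Hence the covariance of $\cos u^\top(x-z)$ and $\cos u^\top(x'-z)$ is
$$\frac a2+\frac{b^2c^2}{2a}-bc=\frac{(a-bc)^2}{2a}.$$
Dividing by $q$ gives (3). For (4), take $x'=x$ and integrate over $x$ and $z$. ∎

The numerator in (3) is the square of the Nyström residual for the single landmark $z$. The two methods thus start from the same data-dependent quantity, and we need to compare how fast they reduce it.

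## 3 Main Theoretical Results

Our first theorem answers the question in the Frobenius norm.

**Theorem 1** *For every $\mu$ and every even $m\ge2$,*
$$\mathrm E\|R_m\|_F^2\le\Big(1-\frac1m\Big)^{m-1}\,\mathrm E\|\Delta\|_F^2 .$$
*For each $m$, no smaller constant is valid for all finite data sets.*

The constant decreases from $1/2$ to $1/e$. By (4), the mean squared Fourier error is inversely proportional to the number of features. So, *on every data set, more than $e(m-1)$ Fourier features are needed to match $m$ uniform landmarks.* In [23], $m$ landmarks are compared with $m$ frequencies, that is, with $2m$ features. Under that convention the constant doubles, and it is still at most one.

**Remark** For a real shift-invariant kernel $k(x-x')$ with $k(0)=1$, the Fourier variance at $t=x-x'$ is $(1+k(2t)-2k(t)^2)/m$ [19]. This is at least $(1-k(t)^2)^2/m$ whenever $k(2t)\ge k(t)^4$, and the proof of the inequality in Theorem 1 needs nothing more. The condition holds for all scale mixtures of Gaussians, by Jensen's inequality, and it is preserved by products. The inequality therefore covers the Matérn, Laplace and rational quadratic kernels. Some condition is necessary, because Fourier features are exact for $k(t)=\cos t$.

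The analysis of [23] uses the spectral norm, where the answer is different. Define
$$\rho_m(\mu)=\big(\mathrm E\|R_m\|_2^2\,/\,\mathrm E\|\Delta\|_2^2\big)^{1/2}.$$

**Theorem 2** *For every $\mu$ and every even $m\ge2$,*
$$\rho_m(\mu)\le\min\Big\{\frac{17}{\lambda_1},\ \sqrt{\ln(m+1)}+17\Big\}.$$
*There are finite data sets, depending on $m$, with $\rho_m\ge\sqrt{\ln m}-O(1)$. Hence the supremum of $\rho_m$ over all dimensions and all $\mu$ is $\sqrt{\ln m}+O(1)$.*

Fourier features can therefore win by an unbounded factor, but only when all eigenvalues are small.

We next turn to learning. A *task* $T$ consists of a distribution of $(x,y)$ with marginal $\mu$ and a loss $\ell(\cdot,y)$ that is convex and 1-Lipschitz, with $\mathrm E|\ell(0,y)|<\infty$. For $\lambda>0$ and a feature map $\psi$, let
$$J_T(\psi)=\min_w\ \frac\lambda2|w|^2+\mathrm E_{x,y}\,\ell(w^\top\psi(x),y).$$
As in [23], we measure excess risk through the regularized objective:
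$$\Lambda_n(T)=J_T(z_n)-J_T(\phi),\qquad \Lambda_f(T)=J_T(z_f)-J_T(\phi).$$
Since $J_T$ minimizes over all weights, a lower bound on $\Lambda_f$ applies to every way of training them.

**Theorem 3** *There is an absolute constant $c>0$ such that, for every $\mu$, every $\lambda>0$ and every even $m\ge2$,*
$$\mathrm E\sup_T\Lambda_n(T)\le\frac{16\,s(1-s)}{\lambda(1+ms)}, \tag{5}$$
$$\sup_T\mathrm E\,\Lambda_f(T)\ge\frac{c\,s(1-s)}{\lambda(1+ms)}, \tag{6}$$
$$\mathrm E\sup_T\Lambda_f(T)\ge\frac{c\,s(1-s)}{\lambda\sqrt{1+ms}}. \tag{7}$$
*The lower bounds already hold for noiseless regression with the absolute loss.*

By (5) and (6), the Nyström method loses at most a constant factor. This is so even though its task is chosen after the landmarks are seen, while the Fourier task is fixed in advance. When both methods must serve all tasks, (5) and (7) give an advantage of $\Omega(\sqrt{1+ms})$. The eigengap condition of [23] forces $\lambda_1=\Omega(1)$, hence $s=\Omega(1)$ by (1), and the advantage is then $\Omega(\sqrt m)$.

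**Remark** The supremum over tasks cannot be dropped. For the hinge loss with $\lambda\ge1$, the optimal predictions lie in $[-1,1]$, where the loss is linear. With $\bar y(x)=\mathrm E[y\mid x]$, we get $\Lambda_f=\langle\bar y,\Delta\bar y\rangle/2\lambda$, which has mean zero. In contrast, $\Lambda_n=\langle\bar y,R_m\bar y\rangle/2\lambda$ generally has positive mean.

## 4 Analysis

This section proves the inequalities that hold for every $\mu$. Section 5 proves the optimality claims in Theorems 1 and 2.

### 4.1 The Frobenius norm

We follow the recursion (2) one step at a time, as in the analysis of randomly pivoted Cholesky [5, 18]. Those works adapt the sampling probabilities to the diagonal of the residual. Our probabilities are fixed, so we track the squared diagonal as a second quantity.

**Theorem 4** *Start (2) from any bounded positive semidefinite kernel $R_0$, with independent landmarks drawn from $\mu$. For every $k\ge1$,*
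$$\mathrm E\|R_k\|_F^2\le\frac1{k+1}\Big(1-\frac1{k+1}\Big)^k\int R_0(x,x)^2 .$$

*Proof.* Let $F_j=\mathrm E\|R_j\|_F^2$, $Q_j=\mathrm E\int R_j(x,x)^2$ and $t=1/(k+1)$. Consider one step from $R=R_j$ to $R'=R_{j+1}$, with landmark $z$.

Put $g=R(\cdot,z)/\sqrt{R(z,z)}$. Since $R=R'+g\otimes g$ and $R'\succeq0$, we have $\|R'\|_F^2\le\|R\|_F^2-\|g\|^4$. (This inequality appears in [18, Corollary 1].) Moreover,
$$\|g\|^4\ge2t\,\|g\|^2R(z,z)-t^2R(z,z)^2,$$
and the average of $\|g\|^2R(z,z)$ over $z$ is $\|R\|_F^2$. Therefore
$$F_{j+1}\le(1-2t)F_j+t^2Q_j. \tag{8}$$

Next, $0\le R'(x,x)\le R(x,x)$ gives
$$R'(x,x)^2\le R(x,x)R'(x,x)=R(x,x)^2-R(x,z)^2\,\frac{R(x,x)}{R(z,z)} .$$
Integrate over $x$ and $z$. Both have law $\mu$, so the last ratio can be replaced by the mean of itself and its reciprocal, which is at least one. (Both diagonal entries are positive wherever $R(x,z)\neq0$.) Hence
$$Q_{j+1}\le Q_j-F_j. \tag{9}$$

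For $0\le j\le k$, define the nonnegative weights $a_j=1-(j+1)t$ and $b_j=jt^2$. Direct expansion gives
$$(1-2t)a_j-b_j=(1-t)a_{j+1},\qquad t^2a_j+b_j=(1-t)b_{j+1}.$$
By (8) and (9), the quantities $\Phi_j=a_jF_{k-j}+b_jQ_{k-j}$ satisfy $\Phi_j\le(1-t)\Phi_{j+1}$ for $j<k$. Since $\Phi_0=(1-t)F_k$ and $\Phi_k=t(1-t)Q_0$, we conclude that $F_k\le t(1-t)^kQ_0$. ∎

*Proof of the inequality in Theorem 1.* Condition on $\hat x_1$ and apply Theorem 4 to the initial kernel $R_1$, with $k=m-1$. Then average over $\hat x_1$ and use (4). ∎

### 4.2 The spectral norm

We need the known rate $\ln m/m$ with leading constant one.

**Theorem 5** *For every $\mu$, we have $\mathrm E\|R_m\|_2\le\ln(m+1)/m$.*

*Proof.* Let $\psi=P_k\phi$. The operator $\Sigma_k=\int\psi\otimes\psi$ on $\mathcal H$ has the same nonzero eigenvalues as $R_k$. Let $v$ be $\psi(\hat x_{k+1})$ normalized to unit length, with $v=0$ if that vector vanishes. Then $\Sigma_{k+1}$ is the compression of $\Sigma_k$ to $v^\perp$. Because $\|\psi\|_{\mathcal H}\le1$, the conditional mean of $v\otimes v$ dominates $\Sigma_k$.

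Let $f\ge0$ be convex on $[0,1]$ with $f(0)=0$, and let $(e_i)$ be an orthonormal eigenbasis of $\Sigma_{k+1}$ in $v^\perp$. Jensen's inequality gives
$$\operatorname{tr}f(\Sigma_{k+1})=\sum_if\big(\langle e_i,\Sigma_ke_i\rangle_{\mathcal H}\big)\le\operatorname{tr}f(\Sigma_k)-\langle v,f(\Sigma_k)v\rangle_{\mathcal H}.$$
It follows that
$$\mathrm E\operatorname{tr}f(\Sigma_{k+1})\le\mathrm E\operatorname{tr}\big[(I-\Sigma_k)f(\Sigma_k)\big]. \tag{10}$$

Set $t=\ln(m+1)/m$, $a_k=1/t+k/(1-t)$ and $f_k(r)=(1+a_k(r-t))_+$. These functions are admissible in (10), and $f_0(r)=r/t$. The identity
$$(1-r)\big(1+a_{k+1}(r-t)\big)=(1-t)\big(1+a_k(r-t)\big)-a_{k+1}(r-t)^2$$
shows that $(1-r)f_{k+1}(r)\le(1-t)f_k(r)$ on $[0,1]$. Iterating (10),
$$1+a_m(\mathrm E\|R_m\|_2-t)\le\mathrm E\operatorname{tr}f_m(\Sigma_m)\le\frac{(1-t)^m}{t}\le\frac1{(m+1)t}\le1 .$$
Thus $\mathrm E\|R_m\|_2\le t$. ∎

Next we derive two lower bounds on the Fourier error from (3). The first is effective when $\lambda_1$ is small, and the second when it is large.

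**Theorem 6** *For every nonnegative $g\in L^2(\mu)$,*
$$m\,\mathrm E\|\Delta g\|^2\ge(1-\lambda_1)^2\langle g,Kg\rangle. \tag{11}$$
*Moreover,*
$$\mathrm E\|\Delta\|_2^2\ge\frac{\lambda_1^2}{576}\,\mathrm E\|\Delta\|_F^2. \tag{12}$$

*Proof.* Use $a,b,c$ as in Proposition 1, and assume $g\ne0$. By (3) and Cauchy–Schwarz,
$$m\,\mathrm E\|\Delta g\|^2=\iiint g(x)g(x')\frac{(a-bc)^2}{a}\ge\frac{\big(\langle g,Kg\rangle-\|Kg\|^2\big)^2}{\langle g,Kg\rangle}.$$
Since $\|Kg\|^2\le\lambda_1\langle g,Kg\rangle$, this proves (11).

For (12), take $g=1$ and use $1/a\ge1$. The quantities $a-bc$, $b-ca$ and $c-ab$ have the same distribution under $\mu^{\otimes3}$. Their sum is $a(1-b)+b(1-c)+c(1-a)\ge a(1-b)$. Hence
$$m\,\mathrm E\|\Delta\|_2^2\ge\iiint(a-bc)^2\ge\frac19\iiint\kappa(x,x')^2\,(1-\kappa(x,z))^2. \tag{13}$$
The function $1-\kappa$ is half the squared distance in $\mathcal H$. So, for every fixed $x$,
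$$1-\kappa(z,z')^2\le2\big(1-\kappa(z,z')\big)\le4\big(1-\kappa(x,z)\big)+4\big(1-\kappa(x,z')\big).$$
Squaring and integrating gives $\iint(1-\kappa^2)^2\le64\int(1-\kappa(x,z))^2\,d\mu(z)$. Insert this in (13), and apply (1) and (4). ∎

*Proof of the upper bound in Theorem 2.* By Theorem 1 and (12),
$$\mathrm E\|R_m\|_2^2\le\tfrac12\mathrm E\|\Delta\|_F^2\le288\,\lambda_1^{-2}\,\mathrm E\|\Delta\|_2^2 .$$
Thus $\lambda_1\rho_m\le17$.

Since $\kappa>0$, the supremum of $\langle g,Kg\rangle$ over nonnegative unit vectors is $\lambda_1$. So (11) gives $\mathrm E\|\Delta\|_2^2\ge\lambda_1(1-\lambda_1)^2/m$. Since $R_m\preceq K$, Theorem 5 gives $\mathrm E\|R_m\|_2^2\le\lambda_1\ln(m+1)/m$. Thus $(1-\lambda_1)\rho_m\le\sqrt{\ln(m+1)}$. Adding the two bounds finishes the proof. ∎

### 4.3 The excess risk

We use the standard symmetrization, contraction, Efron–Stein, Khintchine and hypercontractive inequalities; see [4].

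*Proof of (5).* Let $\omega$ be the supremum of $\int|f|$ over all $f$ that vanish at the landmarks and satisfy $\|f\|_{\mathcal H}\le1$. Let $f^*$ be the optimal kernel predictor for a task $T$. The predictor $f^*-P_mf^*$ is available to the Nyström method, and $P_mf^*$ vanishes at the landmarks. Therefore
$$\Lambda_n(T)\le\omega\|P_mf^*\|_{\mathcal H}-\frac\lambda2\|P_mf^*\|_{\mathcal H}^2\le\frac{\omega^2}{2\lambda}.$$
Writing $\int|f|=\langle f,\int\operatorname{sign}(f)\,\phi\rangle_{\mathcal H}$ and using $\kappa\ge0$ shows that $\omega^2\le s$.

For a second bound, condition on $\hat x_1$, and put $\psi=P_1\phi$, $V=\int\|\psi\|_{\mathcal H}^2$ and $k=m-1$. Then
$$\omega\le Y:=\sup_{\|f\|_{\mathcal H}\le1}\Big[\int|\langle f,\psi\rangle_{\mathcal H}|-\frac1k\sum_{i=2}^m|\langle f,\psi(\hat x_i)\rangle_{\mathcal H}|\Big].$$
Symmetrization and contraction give $\mathrm EY\le2\sqrt{V/k}$. Replacing a landmark $z$ by $z'$ changes $Y$ by at most $\max(\|\psi(z)\|_{\mathcal H},\|\psi(z')\|_{\mathcal H})/k$, so Efron–Stein gives $\operatorname{Var}Y\le V/k$.

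Averaging over $\hat x_1$, we have $\mathrm EV=\iint(1-\kappa^2)\le2(1-s)$, and hence $\mathrm E\omega^2\le10(1-s)/(m-1)$. The two bounds together give
$$\frac{1+ms}{s(1-s)}\,\mathrm E\omega^2=\Big(\frac1s+\frac{m+1}{1-s}\Big)\mathrm E\omega^2\le1+10\,\frac{m+1}{m-1}\le31. \qquad ∎$$

**Remark** Let $F$ be the regularized risk and $\widehat F$ its empirical version on $N$ independent examples. By [17, Theorem 1], with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies
$$F(f)-\min F\le2\big(\widehat F(f)-\min\widehat F\big)+O\Big(\frac{1+\ln(1/\delta)}{\lambda N}\Big).$$
Applying (5) to the empirical measure shows that the trained Nyström predictor has expected excess risk $O(\lambda^{-1}(1/m+1/N))$. Thus, in expectation, the $1/m$ rate of [23] needs neither an eigengap nor logarithmic factors.

For the lower bounds, write $\gamma=s(1-s)$ and $\theta=(1+ms)^{-1/2}$. We need a bounded function that correlates with the Fourier error and has small quadratic cost.

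**Theorem 7** *There are absolute constants $0<c_0\le1\le C_0$ with the following property. For every $\mu$ and $m$, there are a deterministic function $g$ and a function $h$ depending on the frequencies, both with values in $[-1,1]$, such that*
$$\text{(i) }\ \mathrm E\langle h,\Delta g\rangle\ge c_0\theta\gamma,\qquad\text{(ii) }\ |\mathrm E\langle h,\Delta h\rangle|\le C_0\theta\gamma,\qquad\text{(iii) }\ \langle h,Kh\rangle\le C_0\gamma .$$

*Proof of (6) and (7), given Theorem 7.* For a function $\alpha$ with $|\alpha|\le1$, let $T_\alpha$ be the task with absolute loss and labels $y=(K\alpha)(x)/\lambda$. The predictor $K\alpha/\lambda$ fits the labels exactly, so $J_{T_\alpha}(\phi)\le\langle\alpha,K\alpha\rangle/2\lambda$.

For any function $\beta$ with $|\beta|\le1$, bound the loss below by $\beta(x)(y-w^\top z_f(x))$ and minimize over $w$. This gives $J_{T_\alpha}(z_f)\ge\langle\beta,K\alpha\rangle/\lambda-\langle\beta,\widetilde K\beta\rangle/2\lambda$. Subtracting,
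$$2\lambda\,\Lambda_f(T_\alpha)\ge\langle\beta,\Delta\beta\rangle-\langle\beta-\alpha,K(\beta-\alpha)\rangle .$$
Take $\beta=(g+\varepsilon h)/2$ with $0<\varepsilon\le1$, and recall that $\mathrm E\langle g,\Delta g\rangle=0$.

For the fixed task $\alpha=g/2$, we obtain $8\lambda\,\mathrm E\Lambda_f\ge2c_0\varepsilon\theta\gamma-2C_0\varepsilon^2\gamma$. The choice $\varepsilon=c_0\theta/(2C_0)$ proves (6).

For the task $\alpha=\beta$, we obtain $8\lambda\,\mathrm E\Lambda_f\ge(2c_0\varepsilon-C_0\varepsilon^2)\theta\gamma$. The choice $\varepsilon=c_0/C_0$ proves (7). ∎

*Proof of Theorem 7.* Put $\tau=1-s$, and fix the absolute constants
$$\delta=\tfrac1{20},\qquad\eta=\tfrac14\big(1-e^{-\delta^2}\big)^2,\qquad\delta'=\eta/12,\qquad\tau_0=\delta'^2/6 .$$

**Case 1: $\tau\ge\tau_0$.** Here $\tau_0s\le\gamma\le s$, so it suffices to prove (i)–(iii) with $s$ in place of $\gamma$. Let $\chi$ denote clipping to $[-1,1]$, and set
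$$g=1,\qquad\xi_j=(K-Z_j)1,\qquad X=\theta\sum_{j=1}^q\xi_j,\qquad h=\chi(X).$$
Then $\langle h,Kh\rangle\le s$, which gives (iii).

Let $\nu_j=|\int e^{\mathrm iu_j^\top x}d\mu(x)|$, so that $\mathrm E\nu_j^2=s$ and $|Z_j1|\le\nu_j$ pointwise. It follows that $|\xi_j|\le\nu_j+\sqrt s\le2$ and that $v(x):=\mathrm E\xi_j(x)^2\le s$. By (11) and (1),
$$\int v=q\,\mathrm E\|\Delta1\|^2\ge\tfrac12(1-\sqrt s)^2s\ge\tau_0^2s/8 .$$
At each point $x$,
$$\mathrm EX^2=\theta^2qv,\qquad\mathrm EX^4\le\theta^4(3q^2v^2+4qv)\le4\,\mathrm EX^2 .$$
Since $r\chi(r)\ge r^2/3-r^4/27$ for all real $r$, we get $\mathrm E[X\chi(X)]\ge\mathrm EX^2/6$. Hence
$$\mathrm E\langle h,\Delta1\rangle=\frac1{q\theta}\int\mathrm E[X\chi(X)]\ge\frac\theta6\int v\ge\frac{\tau_0^2}{48}\,\theta s,$$
which gives (i).

For (ii), symmetry among the frequencies gives $\mathrm E\langle h,\Delta h\rangle=\mathrm E\langle h,(K-Z_1)h\rangle$. The function $h'=\chi(X-\theta\xi_1)$ is independent of $u_1$, so
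$$\mathrm E\langle h',Z_1h'\rangle=\mathrm E\langle h',Kh'\rangle\le s .$$
Also $|h-h'|\le\zeta:=\theta(\nu_1+\sqrt s)$, and $\mathrm E\zeta^2\le4\theta^2s$. Each $A\in\{K,Z_1\}$ is positive semidefinite with kernel bounded by one, so
$$\mathrm E\big|\langle h,Ah\rangle-\langle h',Ah'\rangle\big|\le\mathrm E\big[2\zeta\langle h',Ah'\rangle^{1/2}+\zeta^2\big]\le8\theta s .$$
Therefore $|\mathrm E\langle h,\Delta h\rangle|\le16\theta s$.

**Case 2: $\tau<\tau_0$.** Here $\gamma$ and $\theta$ are within a factor two of $\tau$ and $m^{-1/2}$, respectively. For a function $g$ to be chosen below, let
$$h(z)=\int\operatorname{sign}\big(\Delta g(z)-\Delta g(z')\big)\,d\mu(z').$$
By antisymmetry, $\int h=0$. Thus $\langle h,Kh\rangle=-\iint h(z)h(z')(1-\kappa(z,z'))\le\tau$, which gives (iii). By (3),
$$\mathrm E|\langle h,\Delta h\rangle|\le\iint\mathrm E|\Delta(z,z')|\le\frac1{\sqrt m}\iint(1-\kappa^2)\le\frac{2\tau}{\sqrt m},$$
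which gives (ii).

For a function $Y$ of one frequency $u=u_1$, define the seminorm $|Y|_*=\mathrm E|Y-\mathrm EY|\le2\mathrm E|Y|$. By symmetrization and Khintchine's inequality, the average of $q$ independent copies of $Y-\mathrm EY$ has absolute mean at least $|Y|_*/\sqrt{8q}$. Since $\langle h,\Delta g\rangle=\frac12\iint|\Delta g(z)-\Delta g(z')|$, property (i) follows once we find $g$ for which
$$D(g):=\iint\big|Z_1g(z)-Z_1g(z')\big|_*$$
is at least an absolute constant times $\tau$.

The average of $\int(1-\kappa(x,x_0))\,d\mu(x)$ over $x_0\sim\mu$ is $\tau$, so we can fix $x_0$ for which it is at most $\tau$. Let $B$ and $B'$ be the balls around $x_0$ of radii $\delta$ and $\delta'$. Outside $B'$ we have $1-\kappa(x,x_0)\ge\delta'^2/3$, so Markov's inequality gives $\mu(B)\ge\mu(B')\ge1/2$.

*Case 2a: $\mu(B^c)\ge\tau/4$.* Take $g=1_{B'}$. Let $x,z'\in B'$ and $z\notin B$. The function $\cos u^\top(x-z)-\cos u^\top(x-z')$ differs from $\cos u^\top(x_0-z)-1$ by at most $|u^\top(x-x_0)|+|u^\top(x-z')|$, whose mean is at most $3\delta'$. Moreover,
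$$|\cos u^\top(x_0-z)|_*\ge\tfrac12\operatorname{Var}\big(\cos u^\top(x_0-z)\big)\ge\eta .$$
Hence $|Z_1g(z)-Z_1g(z')|_*\ge\mu(B')(\eta-6\delta')\ge\eta/4$. Integrating over $z\notin B$ and $z'\in B'$ gives $D(g)\ge\eta\tau/32$.

*Case 2b: $\mu(B^c)<\tau/4$.* Let $\mathrm E_B$ denote expectation over independent points drawn from $\mu$ conditioned on $B$. Translate the space so that $\mathrm E_Bx=0$, and put $V=\mathrm E_B|x|^2$. From $1-\kappa(x,x')\le|x-x'|^2/2$ we get $\tau\le2\mu(B^c)+V$, so $V\ge\tau/2$.

For $|p|\le2\delta$, the remainder in the expansion $\cos u^\top p\approx1-(u^\top p)^2/2$ has seminorm at most $2\mathrm E(u^\top p)^4/24\le\delta^2|p|^2$. The quadratic part of $\cos u^\top(x-z)-\cos u^\top(x-z')$ is
$$-\tfrac12\,u^\top(z-z')\cdot u^\top(z+z'-2x).$$
A product $Y=(u^\top p)(u^\top p')$ has variance at least $|p|^2|p'|^2$. By hypercontractivity, the $L^4$ norm of $Y-\mathrm EY$ is at most three times its $L^2$ norm. Hölder's inequality then gives $|Y|_*\ge|p||p'|/9$. So every $g$ supported on $B$ with $|g|\le1$ satisfies
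$$D(g)\ge\mu(B)^3\Big(\frac{G(g)}{18}-4\delta^2V\Big),\qquad G(g)=\mathrm E_B\Big[|z-z'|\,\big|\bar g\,(z+z')-2w_g\big|\Big], \tag{14}$$
where $\bar g=\mathrm E_B\,g(x)$ and $w_g=\mathrm E_B[g(x)x]$.

Let $a=\mathrm E_B|x|$ and $b=\max_{|e|=1}\mathrm E_B|e^\top x|$, and let $e$ attain the maximum. We try $g_0=1_B$ and $g_1=\operatorname{sign}(e^\top x)1_B$. For the first,
$$G(g_0)=\mathrm E_B|z-z'||z+z'|\ge\mathrm E_B\big[|z|^2+|z'|^2-2|z^\top z'|\big]\ge2V-2ab .$$
For the second, $|w_{g_1}|\ge b$ and $|\bar g_1|\le1$, while $\mathrm E_B|z-z'|\ge a$ by Jensen's inequality. Hence $G(g_1)\ge2ab-G(g_0)$.

It follows that $2G(g_0)+G(g_1)\ge2V$, so one of the two functions has $G\ge2V/3$. For that function, (14) gives $D(g)\ge\frac V8\big(\frac1{27}-\frac1{100}\big)\ge\tau/640$. ∎

## 5 Extremal Data Sets

In place of experiments, we analyze the data sets that show Theorems 1 and 2 to be sharp. Both consist of isolated clusters.

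Place atoms of rational masses $p_1,\dots,p_n$ at $te_1,\dots,te_n\in\mathbb R^n$, where the $e_i$ are the coordinate vectors. This is a finite data set with repeated points. As $t\to\infty$, the kernel matrix of the atoms tends to the identity. In the orthonormal basis of normalized indicators, $K$ tends to $\operatorname{diag}(p_i)$. The residual $R_m$ tends to the same matrix with the sampled atoms zeroed out. Modulo $2\pi$, the phases $u_j^\top(te_i)$ converge in law to independent uniform angles. All errors are bounded, so their second moments converge, and we may compute in the limit.

**Equal clusters** Take $m$ atoms of mass $1/m$. Each is missed with probability $(1-1/m)^m$. Together with (4), this gives
$$\mathrm E\|R_m\|_F^2=\frac1m\Big(1-\frac1m\Big)^m,\qquad\mathrm E\|\Delta\|_F^2=\frac1m\Big(1-\frac1m\Big).$$
The ratio is $(1-1/m)^{m-1}$, which completes the proof of Theorem 1. ∎

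**Small clusters in a diffuse background** For large $m$, let
$$L=\ln m,\qquad r=\lfloor m/L^2\rfloor,\qquad p=\lfloor L-4\ln L\rfloor/m .$$
Take $r$ heavy atoms of mass $p$ and $M$ light atoms of mass $p'=(1-rp)/M$.

The number of heavy atoms missed by the landmarks has mean $r(1-p)^m\ge(1-o(1))L^2$. Its variance is at most its mean, because $(1-2p)^m\le(1-p)^{2m}$. By Chebyshev's inequality, some heavy atom is missed with probability $1-O(L^{-2})$. Thus
$$\big(\mathrm E\|R_m\|_2^2\big)^{1/2}\ge p\,\big(1-O(L^{-2})\big). \tag{15}$$

Let $A$ have the rows $\sqrt p\,z_f(x)^\top$ for heavy atoms $x$, and let $B$ have the rows $\sqrt{p'}\,z_f(x)^\top$ for light atoms. Then
$$\Delta=\begin{pmatrix}pI-AA^\top&-AB^\top\\-BA^\top&p'I-BB^\top\end{pmatrix}.$$
As $M\to\infty$, the law of large numbers gives $B^\top B\to(1-rp)I/m$. With $W=\|AA^\top/p-I\|_2$, we therefore have, almost surely,
$$\limsup_{M\to\infty}\|\Delta\|_2\le pW+\frac1m+\sqrt{\frac{p(1+W)}m}.$$

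The matrix $AA^\top/p$ is the average of two sample covariance matrices, one from the sines and one from the cosines. Each is formed from $q$ independent vectors in $\mathbb R^r$ whose entries are independent and centered, have unit variance, and are bounded by $\sqrt2$. For $r\le q$, such a matrix has root mean squared spectral distance $O(\sqrt{r/q})$ from the identity; this follows by integrating the tail bound in [20, Theorem 4.6.1]. Hence $(\mathrm EW^2)^{1/2}=O(1/L)$. Since $\|\Delta\|_2\le1$, Fatou's lemma shows that for large $M$,
$$\big(\mathrm E\|\Delta\|_2^2\big)^{1/2}\le\frac{\sqrt{pm}+O(1)}m. \tag{16}$$
Dividing (15) by (16) gives $\rho_m\ge\sqrt{pm}-O(1)=\sqrt{\ln m}-O(1)$. This completes the proof of Theorem 2. ∎

The second example explains why the two norms disagree. The Nyström method misses a small fraction of the heavy clusters completely, while Fourier features make a small error on all of them. The spectral norm sees only the worst cluster.

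## 6 Conclusion and Discussion

The advantage of uniform landmarks over random frequencies does not depend on favorable data. In mean squared Frobenius error it is a factor of at least two on every data set, and the guaranteed factor tends to $e$. In the spectral norm it can be reversed, by a factor of $\sqrt{\ln m}+O(1)$ in the worst case. For the excess regularized risk taken uniformly over tasks, the guaranteed advantage is governed by the average kernel value.

Our comparison fixes the number of features. Fourier features are cheaper to compute and store, and they can be preferable under a memory budget [24]. Theorem 3 concerns the regularized objective rather than test error with a tuned $\lambda$, and its constants are not optimized. Our proofs also use the independence of the frequencies. It would be interesting to know which coupled schemes, such as orthogonal frequencies, admit a similar comparison.
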